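# The cost of consensus in an opinion chain with superlinear damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz-Balet and Zuazua showed that a chain of $N$ agents, controlled at both ends, can be brought exponentially close to consensus in time $N^2T$ at a cost independent of $N$, if the nonlinearity is globally Lipschitz and divided by $N^2$. We find how the worst-case cost grows when a superlinear damping is added. For the nonlinearity $-|y|^{p-1}y$, $p>1$, there is a critical time $T_p$. The cost stays bounded for $T>T_p$, and for $T<T_p$ it equals $\exp(p^{\theta N+o(N)})$ with $\theta=\frac12(1-\sqrt{T/T_p})$. For $-y\log^q(2+|y|)$, the cost stays bounded for every $T$ if $1<q\le2$, while its logarithm is of order $N\log N$ if $q>2$ and $T$ is small. We identify the leading constant for all but countably many such $T$.

## 1 Introduction

This paper studies the cost of bringing a long chain of agents to a common opinion when each agent strongly resists extreme opinions.

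We use the model of Ruiz-Balet and Zuazua [RZ]. The opinions $y=(y_1,\dots,y_N)$ evolve according to
$$
y_t=\mathcal Ay+\frac{G(y)}{N^2}+\mathcal Bv,\quad 0<t<N^2T,\qquad y(0)=y^0. \tag{1}
$$
Here $(\mathcal Ay)_j=\frac13\sum_i(y_i-y_j)$, the sum running over the neighbours $i=j\pm1$ in $\{1,\dots,N\}$. The function $G$ acts componentwise, and $\mathcal Bv=(v_1,0,\dots,0,v_N)$. We write $|y|_2^2=\frac1N\sum_jy_j^2$ and $|y|_\infty=\max_j|y_j|$.

Suppose that $G$ is globally Lipschitz and $G(0)=0$. The main theorem of [RZ] states that, for every $T>0$ and all large $N$, a control with $\|v\|_{L^2}\le C|y^0|_2$ achieves $|y(N^2T)|_2\le Ce^{-cN}|y^0|_2$. The extension to superlinear nonlinearities is posed there as an open problem.

We consider
$$
G=G_0-f,\qquad f(s)=s\,g(|s|), \tag{2}
$$
where $G_0$ is globally Lipschitz with constant $L_0$, $G_0(0)=0$, and $g$ is of one of two types:

- **(P)** $g(r)=r^{p-1}$ with $p>1$;
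- **(L)** $g(r)=\log^q(2+r)$ with $q>1$.

The bistable model $G(s)=s-s^3$ is an example. The cost of consensus is
$$
K_N(T)=\sup_{y^0\ne0}\frac{\inf\{\|v\|_{L^2(0,N^2T)}:\ y(N^2T)=0\}}{|y^0|_2}. \tag{3}
$$

Its growth is governed by a length attached to the limit equation
$$
u_\tau=\tfrac13u_{xx}+G(u). \tag{4}
$$
For a compact interval $I$, call $u^0\in C(I)$ *null controllable in time $T$* if (4) has a continuous solution on $I\times[0,T]$ with $u(\cdot,0)=u^0$ and $u(\cdot,T)=0$. The two boundary values are free and act as controls. Let $\ell(T)\in[0,\infty]$ be the supremum of the lengths of intervals on which every continuous datum is null controllable in time $T$. The function $\ell$ is positive and nondecreasing (Lemma 1), and we write $\ell(T^-)$ for its left limit. Finally, put
$$
E_N(\theta)=\exp\big(p^{\theta N}\big)\ \text{ in case (P)},\qquad E_N(\theta)=N^{(q-2)\theta N}\ \text{ in case (L)}. \tag{5}
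$$

**Theorem 1.** *Let $G$ be as in (2) and let $T>0$. In parts (b) and (c), assume $q>2$ in case (L).*

*(a) If $\ell(T^-)>1$, then $\limsup_{N\to\infty}K_N(T)<\infty$.*

*(b) If $0<\theta<\frac12(1-\ell(T))$, then $K_N(T)\ge E_N(\theta)$ for all large $N$. Moreover, there are $u^0\in C([0,1])$ and $\varepsilon_0>0$ such that, for all large $N$, every control taking $y^0_j=u^0(j/N)$ into the ball $|y(N^2T)|_2\le\varepsilon_0$ satisfies $\|v\|_{L^2}\ge E_N(\theta)$.*

*(c) If $\ell(T^-)\le1$ and $\theta>\frac12(1-\ell(T^-))$, then $K_N(T)\le E_N(\theta)$ for all large $N$.*

For the two model nonlinearities this takes the following form.

**Corollary 1.** *(i) Let $G(s)=-|s|^{p-1}s$ with $p>1$. There is $T_p\in(0,\infty)$ such that $\limsup_NK_N(T)<\infty$ for $T>T_p$, whereas*
$$
\lim_{N\to\infty}\frac{\log\log K_N(T)}{N}=\frac{\log p}{2}\Big(1-\sqrt{T/T_p}\Big)\qquad\text{for }0<T<T_p. \tag{6}
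$$
*The same holds if the factor $N^{-2}$ in front of $G$ is replaced by any sequence $a_N>0$.*

*(ii) Let $G(s)=-s\log^q(2+|s|)$. If $1<q\le2$, then $\limsup_NK_N(T)<\infty$ for every $T>0$. If $q>2$, this holds for large $T$, but $\ell(T)<1$ for small $T$, and*
$$
\lim_{N\to\infty}\frac{\log K_N(T)}{N\log N}=\frac{q-2}{2}\big(1-\ell(T)\big) \tag{7}
$$
*at every continuity point $T$ of $\ell$ with $\ell(T)<1$.*

**Remark 1.** We comment on the scope of these statements.

- In case (P), and in case (L) with $q>2$, we have $\ell(T)\to0$ as $T\to0$. Thus (b) applies to any given $\theta<1/2$ once $T$ is small, whatever $G_0$ is.
- The lower bound concerns one bounded profile and a fixed accuracy. It therefore also rules out the approximate conclusion of [RZ].
- In [RZ], the uniform bound is obtained by weakening the nonlinearity as $N$ grows. For a pure power, no such weakening changes $K_N(T)$.
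- Lemma 1 gives an explicit lower bound for $T_p$. For instance $T_3\ge3/256$, so for $G(s)=-s^3$ and $T\le10^{-3}$ the cost exceeds $\exp(3^{N/3})$ for large $N$.
- The exponent counts agents. About $\ell(T)N$ central agents can be controlled with bounded opinions. On each side, the signal must cross the remaining $\frac12(1-\ell(T))N$ agents. Producing a large opinion $s$ at one of them requires an opinion of about $f(s)/N^2$ at its outer neighbour.

The linear chain was studied by Biccari, Ko and Zuazua [BKZ]. The result of [RZ] rests on the Carleman estimates of Boyer and Le Rousseau [BL], who also treat growth $|s|\log^q|s|$ with $q<3/2$, up to an exponentially small final error. Lü and Wang [LW] recently obtained exact null controls, uniformly in the mesh, for one-dimensional schemes with bounded time-dependent potentials. For linear networks, exponential growth of the control energy with the length of a control chain is discussed in [CWWL].

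For the continuous equation, Fernández-Cara and Zuazua [FZ] proved null controllability for $q<3/2$. Le Balc'h [LB] reached $q<2$, and Chorfi, Et-tahri and Maniar [CEM] reached $q=2$. The case $q\le2$ of Corollary 1 combines their theorems with Theorem 1(a). For stronger damping, Aniţa and Tataru [AT] showed that controllability fails in short time, although it holds in large time. The obstruction is an interior bound of the type found by Keller [K] and Osserman [O].

That obstruction gives no rate for the finite chain, which remains controllable. To our knowledge, neither bound in Theorem 1(b),(c) was known. The proofs borrow three further ideas: high-gain backstepping [TP], commutator estimates with convex weights on a lattice [FV, JLMP], and Le Balc'h's device [LB] of comparing a logarithmic nonlinearity with a potential determined by the weight.

The rest of the paper is arranged as follows.

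- Section 2 collects facts on the limit equation and on the chain.
- Section 3 estimates, from below and above, the cost of crossing the outer agents.
- Section 4 proves Theorem 1 and Corollary 1.
- Section 5 lists open questions.

## 2 Preliminaries

Constants $c,C>0$ are independent of $N$ and $y^0$. Since $G(s)-L_0s$ is nonincreasing, the comparison principle holds for (4) and for its discretization. Since $\int^\infty ds/f(s)<\infty$, the equation $U'=L_0U-f(U)$ has a positive decreasing solution $U$ on $(0,\infty)$ with $U(0^+)=\infty$.

We will also use
$$
\Sigma(R)=\sum_{k\ge0}\sqrt{2/g(2^kR)}. \tag{8}
$$
In case (P), and in case (L) with $q>2$, the series converges and $\Sigma(R)\to0$ as $R\to\infty$.

### 2.1 The continuous model

A solution of (4) means a continuous distributional solution. It is $C^{2,1}$ in the interior by parabolic regularity. Two solutions on consecutive time intervals can be concatenated if they agree at the common time.

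We recall a classical result [FI, FZ]. Let the nonlinearity be globally Lipschitz and vanish at $0$. Let $\Omega$ be a bounded interval, $\omega$ a nonempty open subinterval, and $T>0$. Under Dirichlet conditions, every $u^0\in L^2(\Omega)$ can be driven to zero in time $T$ by a source supported in $\omega$, of $L^2$ norm at most $C\|u^0\|_{L^2}$.

If $u^0\in C_c(\Omega)$, this solution is continuous and bounded by $C\|u^0\|_\infty$, since the dimension is one. Truncating $G$ and choosing $\omega$ disjoint from $I$, we obtain *local controllability*: given $I$ and $T$, all sufficiently small $u^0\in C(I)$ are null controllable in time $T$.

**Lemma 1.** *(i) The function $\ell$ is positive and nondecreasing. On an interval of length less than $\ell(T)$, all continuous data are null controllable in time $T$. If $G_0=0$, then $\ell(T)\to\infty$ as $T\to\infty$.*

*(ii) In case (P), and in case (L) with $q>2$, $\ell(T)\to0$ as $T\to0$.*

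*(iii) If $G(s)=-|s|^{p-1}s$, then $\ell(T)=\sqrt{T/T_p}$, where $\dfrac{3(p-1)}{2^{p+4}(p+1)}\le T_p<\infty$.*

*Proof.* (i) Monotonicity in time follows by extending solutions by zero. Monotonicity in the length follows by extending data and restricting solutions.

Extend a datum on $[-a/2,a/2]$ continuously to $[-a,a]$, with zero boundary values, and solve the Dirichlet problem. Then $|u|\le U(\tau)$, and for $\tau\ge T/4$ comparison gives
$$
|u|\le2U(T/4)\,e^{(L_0-\pi^2/(27a^2))(\tau-T/4)}\cos\frac{\pi x}{3a}.
$$
For small $a$, the zero extension of $u(\cdot,T/2)$ to $[-1,1]$ is uniformly small, so local controllability applies. Hence $\ell(T)>0$. If $G_0=0$, then $U(\tau)\to0$ as $\tau\to\infty$, and for any $a$ it suffices to wait and then use local controllability.

(ii) Fix $a>0$, and take $R\ge1$ with $g(R)\ge\frac32L_0$ and $\Sigma(R)<a$. Let $Z''=f(Z)$, $Z(0)=R$, $Z'(0)=0$. This even function grows from $2^kR$ to $2^{k+1}R$ within a distance $\sqrt{2/g(2^kR)}$, so it blows up at a distance less than $a$ from the origin. Moreover $Z$ is a supersolution of (4) and $-Z$ is a subsolution.

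Comparing with translates of $\pm Z$, we see that every solution on $[-2a,2a]$ with $u^0\equiv1$ satisfies $|u|\le R$ on $[-a,a]$. A second comparison gives $u\ge1-(R+1)x^2/a^2-C\tau$ there, with $C=C(a,R,G)$. Thus $u(0,T)>0$ for $T<1/C$, and $\ell(T)\le4a$.

(iii) The scaling $u\mapsto\lambda^{2/(p-1)}u(\lambda x,\lambda^2\tau)$ gives $\ell(\lambda^2T)=\lambda\ell(T)$. With (i) and (ii), this proves the formula for some $T_p\in(0,\infty)$.

For the explicit bound, let $T>T_p$ and $\varepsilon>0$. Let $u$ go from the constant $U(\varepsilon)$ to zero on $[-\frac12,\frac12]\times[0,T]$, where $U(\tau)=((p-1)\tau)^{-1/(p-1)}$. The difference $d=U(\tau+\varepsilon)-u$ satisfies $d_\tau-\frac13d_{xx}\le-2^{1-p}d^p$ where $d>0$. A supersolution of this inequality is
$$
A\big(\tfrac14-x^2\big)^{-2/(p-1)},\qquad A^{p-1}=\frac{2^p(p+1)}{3(p-1)^2}.
$$
Evaluating at $(0,T)$ and letting $\varepsilon\to0$ gives $((p-1)T)^{-1}\le16A^{p-1}$. ∎

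### 2.2 The rescaled chain

From now on we use the time $\tau=t/N^2$, and a prime denotes $d/d\tau$. Set
$$
h=1/N,\qquad x_j=jh,\qquad\nu=N^2/3,\qquad Dy_j=y_{j+1}-2y_j+y_{j-1}.
$$
With the auxiliary values $y_0=y_1+3v_1$ and $y_{N+1}=y_N+3v_N$, system (1) becomes
$$
y_j'=\nu Dy_j+G(y_j) \tag{9}
$$
for $1\le j\le N$. Choosing $v$ amounts to choosing $y_0,y_{N+1}\in L^2$, and
$$
\|v\|_{L^2(dt)}^2=\frac{N^2}{9}\int\big(|y_0-y_1|^2+|y_{N+1}-y_N|^2\big)\,d\tau. \tag{10}
$$
Norms of controls always refer to the original time $t$. By the maximum principle, two solutions satisfy
$$
|y(\tau)-\tilde y(\tau)|_\infty\le e^{L_0\tau}\big(|y(0)-\tilde y(0)|_\infty+\|v-\tilde v\|_{L^1}\big). \tag{11}
$$

The *free solution* $Y$ is the one with $v=0$. It satisfies $|Y(\tau)|_\infty\le U(\tau)$ and $|Y(\tau)|_2\le e^{L_0\tau}|y^0|_2$. After repeated even reflection about $j=\frac12$ and $j=N+\frac12$, it solves (9) for all $j\in\mathbb Z$.

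The *defect* of a function $\bar y$ is $F_j=\nu D\bar y_j+G(\bar y_j)-\bar y_j'$. The sum $\bar y+z$ solves (9) exactly when
$$
z_j'=\nu Dz_j+G(\bar y_j+z_j)-G(\bar y_j)+F_j. \tag{12}
$$

In the next two lemmas, $I'$ is a compact interval contained in the interior of a compact interval $I$.

**Lemma 2.** *Suppose that $z_j'=\nu Dz_j+F_j$ on $(0,S)$ and $z_j(0)=0$ for $x_j\in I$. Put $M^2=h\sum_{x_j\in I}\int_0^S(z_j^2+F_j^2)$. For large $N$ and $x_i,x_j\in I'$,*
$$
|z_j(\tau)-z_i(\tilde\tau)|\le CM\big(|x_j-x_i|^{1/2}+|\tau-\tilde\tau|^{1/4}\big),\qquad N^2\int_0^S|z_{j+1}-z_j|^2\le CM^2.
$$
*In particular $|z_j|\le CM$ on $I'$.*

*Proof.* Let $\zeta$ be a smooth cutoff supported in the interior of $I$, and put $\zeta_j=\zeta(x_j)$ and $w_j=\zeta_jz_j$. Multiply the equation by $\zeta_j^2z_j$ and use
$$
-\sum\zeta_j^2z_jDz_j=\sum(w_{j+1}-w_j)^2-\sum(\zeta_{j+1}-\zeta_j)^2z_jz_{j+1}.
$$
This bounds the space-time $L^2$ norm of $N(z_{j+1}-z_j)$ by $CM$ on compact subsets of the interior of $I$, with sums weighted by $h$.

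Hence $w$ solves the same equation on $\mathbb Z$ with a source of norm at most $CM$. Multiplying by $w'$ bounds $N(w_{j+1}-w_j)$ in $L^\infty_\tau L^2_x$, and $w'$ and $\nu Dw$ in $L^2_{\tau,x}$, by $CM$. The claims follow from the Cauchy–Schwarz inequality and from $\max a_j^2\le2(\sum a_j^2)^{1/2}(\sum|a_{j+1}-a_j|^2)^{1/2}$. ∎

For $\tau\ge\tau_0/2>0$ we have $|G(Y)|\le C|Y|$. Applying Lemma 2 to $Y$ times a cutoff in time gives
$$
|Y(\tau)|_\infty\le C(\tau_0,\tau_1)|y^0|_2\qquad(\tau_0\le\tau\le\tau_1). \tag{13}
$$

**Lemma 3.** *Let $N\to\infty$, and identify grid functions with their piecewise affine interpolants.*

*(i) Every sequence of free solutions has a subsequence converging locally uniformly on $\mathbb R\times(0,\infty)$ to a solution of (4).*

*(ii) Let $u^0\in C_c(\mathbb R)$. Every uniformly bounded sequence of solutions of (9) at the nodes of $I$, on $[0,S]$ and with $y_j(0)=u^0(x_j)$, has a subsequence converging uniformly on $I'\times[0,S]$ to a solution of (4).*

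*(iii) Let $u$ solve (4) near $I\times[\tau_0,\tau_1]$. Let $y$ solve (9) at the nodes of $I$, with $y_j=u(x_j,\cdot)$ at the two adjacent nodes. If $y_j-u(x_j,\cdot)\to0$ uniformly at time $\tau_0$, then it does so uniformly on $[\tau_0,\tau_1]$.*

*Proof.* In (i), equicontinuity follows from $|Y|\le U$ and Lemma 2, after a cutoff in time. In (ii), subtract the solution of $w'=\nu Dw$ on $\mathbb Z$ with data $u^0(x_j)$, and apply Lemma 2 to the difference. The functions $w$ converge uniformly, by consistency for smooth data and contraction in the maximum norm. In both cases we use the Arzelà–Ascoli theorem and pass to the limit against test functions.

In (iii), $u$ is $C^{2,1}$ near the rectangle, so the defect of $u(x_j,\tau)$ tends uniformly to zero. The maximum principle gives the result. ∎

### 2.3 A weighted estimate and the control of small data

Let $J$ be a finite interval of integers, and let $\bar J$ consist of $J$ and its two neighbours. Let $\mathbb T$ be an open time interval or a circle. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T;\ell^2)$, without the factor $h$.

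Given smooth real functions $\phi_j,V_j$ on $\mathbb T$, $j\in\mathbb Z$, set
$$
\kappa_j=\phi_{j+1}-\phi_j,\qquad\delta_j=\kappa_j-\kappa_{j-1},\qquad\beta_j=(2\kappa_j'+V_{j+1}-V_j)\sinh\kappa_j,
$$
$$
\begin{aligned}
\Gamma_j={}&\nu^2\big[2\sinh\delta_j\cosh(\kappa_j+\kappa_{j-1})-\sinh\delta_{j-1}-\sinh\delta_{j+1}\big]\\
&+\phi_j''+V_j'-\nu\big(|\beta_j|+|\beta_{j-1}|\big).
\end{aligned} \tag{14}
$$
We call the first line the *main term*.

**Lemma 4.** *Assume that all $\delta_j\ge0$ and that $\Gamma_j\ge1$ for $j\in J$. There is a linear map $\mathcal R:(F_j)_{j\in J}\mapsto(z_j)_{j\in\bar J}$ such that*
$$
z_j'-\nu Dz_j+V_jz_j=F_j\quad(j\in J),\qquad\|e^{-\phi}z\|\le\|\Gamma^{-1/2}e^{-\phi}F\|, \tag{15}
$$
*whenever the last norm is finite.*

*Proof.* Put $(Hw)_j=e^{-\kappa_j}w_{j+1}+e^{\kappa_{j-1}}w_{j-1}$, $b_j=-\phi_j'-2\nu-V_j$ and $B=\nu H+b$. For $\zeta=e^{-\phi}z$, the equation reads
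$$
\zeta'=B^{\mathsf T}\zeta+e^{-\phi}F\quad\text{on }J. \tag{16}
$$
Let $w$ be smooth, compactly supported in $\mathbb T$, and zero outside $J$. Let $B_+$ and $B_-$ be the symmetric and antisymmetric parts of $B$. Then
$$
\|w'+Bw\|^2\ge2\langle w'+B_-w,B_+w\rangle=-\langle B'w,w\rangle+\tfrac12\big(\|Bw\|^2-\|B^{\mathsf T}w\|^2\big).
$$
The right side is the sum of the following three terms:
$$
\begin{aligned}
-\langle B'w,w\rangle&=\int\sum\big[(\phi_j''+V_j')w_j^2-2\nu\kappa_j'\sinh\kappa_j\,w_jw_{j+1}\big],\\
\nu\langle(H-H^{\mathsf T})w,bw\rangle&=2\nu\int\sum(b_{j+1}-b_j)\sinh\kappa_j\,w_jw_{j+1},\\
\tfrac{\nu^2}{2}\big(\|Hw\|^2-\|H^{\mathsf T}w\|^2\big)&=2\nu^2\int\sum\sinh\delta_j\big[\cosh(\kappa_j+\kappa_{j-1})w_j^2-w_{j-1}w_{j+1}\big].
\end{aligned}
$$
The total coefficient of $w_jw_{j+1}$ is $-2\nu\beta_j$. Using $2|w_iw_j|\le w_i^2+w_j^2$, we obtain $\|w'+Bw\|\ge\|\Gamma^{1/2}w\|$.

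The functional $w'+Bw\mapsto-\langle e^{-\phi}F,w\rangle$ is therefore well defined, with norm at most $\|\Gamma^{-1/2}e^{-\phi}F\|$. Its Riesz representative $\zeta$ in the closure of its domain is supported in $\bar J$, depends linearly on $F$, and solves (16). ∎

The next statement is close to the linear result of [LW]. We derive it directly from Lemma 4.

**Proposition 1.** *For every $S>0$ there are $\eta,C>0$ such that, for large $N$, every $y^0$ with $|y^0|_2\le\eta$ can be driven to $y(S)=0$ with $\|v\|_{L^2}\le C|y^0|_2$.*

*Proof.* We may assume $|y^0|_2\le1$. Put $\bar y=\chi Y$, where $\chi$ is a smooth cutoff equal to $1$ for $\tau\le S/3$ and to $0$ for $\tau\ge2S/3$. The defect $F=G(\chi Y)-\chi G(Y)-\chi'Y$ is supported in $[S/3,2S/3]$, and $|F_j|\le C|y^0|_2$ by (13).

Take $J=\{j:-1\le x_j\le2\}$, $\mathbb T=(S/4,S)$, $V=0$ and
$$
\phi_j=\sigma(\tau)\big(\tfrac12(x_j+2)^2-13\big),\qquad\sigma=\frac{s_0}{(\tau-S/4)(S-\tau)}.
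$$
Then $\phi_j\le-\sigma/2$ on $\bar J$, and $\delta_j=\delta:=\sigma h^2$. With $a_j=\sigma h(x_j+2)$ we have $\kappa_j=a_j+\delta/2$ and $\kappa_{j-1}=a_j-\delta/2$. For $j\in J$, put $m_j=N\sinh a_j\ge\sigma$. Since $\sinh\delta\ge\delta\cosh(\delta/2)$ and $\sinh\kappa_j+\sinh\kappa_{j-1}=2\sinh a_j\cosh(\delta/2)$,
$$
\Gamma_j\ge\cosh(\delta/2)\big(\tfrac49\sigma m_j^2-7|\sigma'|m_j\big)-13|\sigma''|.
$$
As $|\sigma'|\le C\sigma^2/s_0$ and $|\sigma''|\le C\sigma^3/s_0^2$, we get $\Gamma_j\ge\sigma^3/3\ge1$ for large $s_0$, independently of $N$.

Let $\mathcal N_j(\tau,s)=G(\bar y_j+s^*)-G(\bar y_j)$, where $s^*$ is the projection of $s$ onto $[-1,1]$. Its Lipschitz constant in $s$ is bounded on $\mathbb T$, independently of $N$ and $s_0$. Fix $s_0$ so large that this constant is at most $\frac12\Gamma_j^{1/2}$. By (15), the map $z\mapsto\mathcal R(\mathcal N(z)+F)$ is a contraction for the norm $\|e^{-\phi}z\|$. Its fixed point satisfies
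$$
h\|e^{-\phi}z\|^2\le C|y^0|_2^2.
$$
For $j\in J$, the equation gives $z_j\in H^1(\mathbb T)$. Since $e^{\sigma/2}z_j\in L^2$, it vanishes at both ends of $\mathbb T$.

Lemma 2 now gives $|z_j|\le C|y^0|_2$ for $0\le j\le N+1$. For small $\eta$, the truncation is thus inactive there. After extending $z$ by zero to $[0,S/4]$, the function $\bar y+z$ solves (9) for $1\le j\le N$ and joins $y^0$ to $0$. Since $\bar y_0=\bar y_1$ and $\bar y_{N+1}=\bar y_N$, the bound on $v$ follows from (10) and Lemma 2. ∎

## 3 The effect of superlinear damping on the cost

Throughout this section, $q>2$ in case (L).

### 3.1 A discrete barrier

The continuous barrier in Lemma 1 blows up. Its discrete counterpart is finite, and its growth gives the lower bound.

**Lemma 5.** *Let $\theta,\varepsilon>0$, and let $R\ge2$ satisfy $\Sigma(R)\le\varepsilon$. Define*
$$
Z_{-1}=Z_0=R,\qquad DZ_i=h^2f(Z_i)\quad(i\ge0).
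$$
*Then $Z$ is nondecreasing and, for large $N$, $Z_i\ge E_N(\theta+\varepsilon)$ whenever $i\ge(\theta+4\varepsilon)N$.*

*Proof.* The sequence is convex and nondecreasing, and
$$
Z_{i+m}\ge Z_i\big(1+\tfrac12m^2h^2g(Z_i)\big).
$$
After reaching $2^kR$, it therefore reaches $2^{k+1}R$ within $1+N\sqrt{2/g(2^kR)}$ steps. Summing over $0\le k<\lfloor\varepsilon N\rfloor$, we find $i_0\le2\varepsilon N$ with $Z_{i_0}\ge2^{\varepsilon N}$.

For $i\ge i_0$ we use $Z_{i+1}\ge h^2f(Z_i)$. In case (P), the numbers $a_i=\log Z_i-\frac2{p-1}\log N$ satisfy $a_{i+1}\ge pa_i$, and $a_{i_0}\ge1$ for large $N$. In case (L), $Z_{i+1}\ge(\varepsilon\log2)^qN^{q-2}Z_i$. In both cases, $(\theta+2\varepsilon)N$ further steps suffice. ∎

### 3.2 Removing a defect at the outer agents

The next proposition shows that the growth in Lemma 5 is the only price to pay. An approximate trajectory that is exact in the middle of the chain can be corrected at a cost determined by the number of outer agents.

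**Proposition 2.** *Let $0<\ell<1$, $\theta>\frac12(1-\ell)$, $0<2\varepsilon<S$ and $R>0$. The following holds for large $N$. Let $(\bar y_j)_{0\le j\le N+1}$ be Lipschitz on $[0,S]$, with $|\bar y_j|\le R$. Suppose that, for $1\le j\le N$, its defect satisfies $|F_j|\le RN^2$ and vanishes unless*
$$
\varepsilon\le\tau\le S-\varepsilon\quad\text{and}\quad|x_j-\tfrac12|\ge\ell/2.
$$
*Then there is a control with $\|v\|_{L^2}\le E_N(\theta)$ for which the solution starting at $\bar y(0)$ satisfies $|y(S)-\bar y(S)|_\infty\le1/N$.*

We number the nodes from the centre outwards. With $n_0=\lfloor N/2\rfloor$, the *rank* of $j\in\mathbb Z$ is $i(j)=j-n_0$ if $j>n_0$, and $i(j)=n_0+1-j$ otherwise. Put
$$
k=\lfloor\ell N/2\rfloor,\qquad\theta_0=\tfrac12(1-\ell)<\theta.
$$
The defect vanishes at ranks below $k$, and all nodes $0\le j\le N+1$ have rank at most $k+\theta_0N+3$.

#### 3.2.1 Proof in the power case

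We solve (12) with $z(0)=0$ by linear feedback. On either half of the chain, label the unknowns by rank as $z_1,\dots,z_m$. The value $z_{m+1}$ is at our disposal, and $z_0$ denotes the first unknown of the other half. Then (12) reads
$$
\nu^{-1}z_i'=z_{i+1}+r_i,\qquad r_i=z_{i-1}-2z_i+\nu^{-1}\big(G(\bar y_i+z_i)-G(\bar y_i)+F_i\big).
$$

Define gains $\gamma_i$ and sizes $M_i$, the same on both halves, by
$$
\gamma_i=(32p)^{N+i}\max(1,M_i)^{p-1},\qquad M_{i+1}=\tfrac12\gamma_iM_i,\qquad M_k=1.
$$
For $i<k$, the recursion is solved backwards with $\gamma_i=(32p)^{N+i}$. The sequence $M_i$ increases, and $\gamma_i\ge32\gamma_{i-1}$. For $k\le i\le m$ we have $\log M_{i+1}\le p\log M_i+CN$. Consequently
$$
\log M_{m+1}\le CNp^{\theta_0N}. \tag{17}
$$

Set $\xi_0=0$ and $\xi_i=z_i/M_i+2\xi_{i-1}$ for $1\le i\le m+1$. We choose the feedback $z_{m+1}=-2M_{m+1}\xi_m$, so that $\xi_{m+1}=0$. For $1\le i\le m$,
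$$
\nu^{-1}\xi_i'=\gamma_i\big(\tfrac12\xi_{i+1}-\xi_i\big)+r_i/M_i+2\nu^{-1}\xi_{i-1}'. \tag{18}
$$
Let $\mu(\tau)$ be the maximum of $|\xi_i(\tau)|$ over both halves. Then $|z_i|,|z_{i-1}|\le3M_i\mu$.

Consider a time at which $\mu\le2$, and at which either $\mu\ge1$ or $\tau>S-\varepsilon$. Since $M_i\ge1$ wherever $F_i\ne0$, we have, for large $N$,
$$
|r_i|\le C\max(1,M_i)^{p-1}M_i\mu\le\tfrac18\gamma_iM_i\mu.
$$
Induction on $i$ in (18) gives
$$
\nu^{-1}|\xi_i'|\le\big(\tfrac32+\tfrac18+\tfrac4{32}\big)\gamma_i\mu\le2\gamma_i\mu.
$$
At an index where $|\xi_i|=\mu>0$, equation (18) then gives
$$
\nu^{-1}|\xi_i|'\le\big(-\tfrac12+\tfrac18+\tfrac18\big)\gamma_i\mu.
$$
Hence $\mu'\le-\frac14\nu\gamma_1\mu$ at almost every such time.

Since $\mu(0)=0$, the closed-loop solution exists on $[0,S]$ and satisfies
$$
\mu\le1,\qquad\mu(S)\le\exp\big(-\tfrac14\varepsilon\nu(32p)^N\big).
$$
With (17), this gives $|z(S)|_\infty\le1/N$ for large $N$. By (10) and (17), the control for $y=\bar y+z$ has norm at most $\exp(CNp^{\theta_0N})\le E_N(\theta)$. ∎

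#### 3.2.2 Proof in the logarithmic case

The gains above would cost $\exp(CN^2)$, which is too much here. We use Lemma 4 instead, with $J=\{1,\dots,N\}$ and $\mathbb T=\mathbb R/S\mathbb Z$. We regard $\bar y$ and $F$ as bounded measurable functions on this circle.

*Step 1. The weight.* Put
$$
\Lambda=N^{q-2}\log^{q+1}N,\qquad\delta_*=\frac{\log\Lambda}{k}\asymp\frac{\log N}{N}.
$$
Let $\lambda_i=i\delta_*$ for $0\le i\le k$, and $\lambda_i=\log\Lambda+(i-k)/N$ for $i\ge k$. Define $\psi_i$ by $\psi_k=0$ and $\psi_{i+1}-\psi_i=\lambda_i$. Then
$$
\Psi:=\max_{j\in\bar J}\psi_{i(j)}\le(\theta_0N+3)(\log\Lambda+1)=(q-2)\theta_0N\log N+O(N\log\log N). \tag{19}
$$

Fix a smooth $\chi:\mathbb T\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[\varepsilon,S-\varepsilon]$. Following [LB], we let the weight determine the potential:
$$
\phi_j=\psi_{i(j)}-(\Psi+N)\chi,\qquad V_j=W(\phi_j),\qquad W(r)=\log^q(2+e^r).
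$$
For $j\in\bar J$ we have $\phi_j(0)\le-N$, $\phi_j\le CN\log N$ and $|\phi_j'|+|\phi_j''|\le CN\log N$. Also $\phi_j\ge0$ wherever $F_j\neq0$, and $0\le dW/dr\le C(1+r_+)^{q-1}$.

The slopes $\kappa_j$ do not depend on time. At a node of rank $i$, the two adjacent slopes have absolute values $\lambda_{i-1}$ and $\lambda_i$. Thus $\delta_j=\delta_*$ if $i\le k$, and $\delta_j=1/N<\delta_*$ if $i>k$.

*Step 2. Positivity.* We claim that, for large $N$ and $j\in J$,
$$
\Gamma_j\ge N\ \text{ if }i(j)\le k,\qquad\Gamma_j\ge N^{2q-1}\ \text{ if }i(j)>k. \tag{20}
$$

Let $i\le k$, and put $s_i=\sinh((i-\frac12)\delta_*)\ge\delta_*/2$. The main term in (14) is at least
$$
4\nu^2s_i^2\sinh\delta_*\ge cN^3s_i^2\log N\ge cN\log^3N.
$$
Since $\phi_j\le0$, we have $|\phi_j''|+|V_j'|\le CN\log N$. At the neighbours of $j$ we have $\phi\le\log\Lambda$, and $\lambda_i\le\sinh\lambda_i\le Cs_i$. Therefore
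$$
\nu(|\beta_j|+|\beta_{j-1}|)\le CN^2s_i^2\log^{q-1}N.
$$
Both errors are negligible compared with the main term.

Let $i>k$. The main term is at least $\nu^2(\Lambda^2/N-2\sinh\delta_*)\ge cN^3\Lambda^2$. The errors satisfy
$$
|\phi_j''|+|V_j'|\le C(N\log N)^q\le CN^2\Lambda,
$$
$$
\nu(|\beta_j|+|\beta_{j-1}|)\le CN^2(N\log N)^{q-1}\Lambda\log N=CN^3\Lambda^2/\log N.
$$
This proves (20).

*Step 3. The nonlinear remainder.* Let $s^*$ be the projection of $s$ onto $[-N^{q+4}e^{\phi_j},N^{q+4}e^{\phi_j}]$, and set
$$
\mathcal N_j(\tau,s)=G(\bar y_j+s^*)-G(\bar y_j)+V_js^*.
$$
If $i(j)\le k$, then $|s^*|\le N^{q+4}$ and $V_j\le C$. Hence $|\mathcal N_j|\le C|s|\log^qN$.

For $i(j)>k$, we use that $f'$ is globally Lipschitz. This gives $|f(\bar y_j+s)-f(\bar y_j)-f(s)|\le C|s|$, and so, for $s\neq0$,
$$
|\mathcal N_j|\le C|s|+|s^*|\,\big|W(\log|s^*|)-W(\phi_j)\big|.
$$
If $|s^*|\ge N^{-2q}e^{\phi_j}$, the two arguments of $W$ differ by at most $C\log N$, and the last term is at most $CN^{q-1}|s|\log^qN$. Otherwise it is at most $N^{-2q}e^{\phi_j}W(\phi_j)\le e^{\phi_j}$. By (20), for large $N$ and all $j\in J$,
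$$
|\mathcal N_j(\tau,s)|\le\min\big(\tfrac12\Gamma_j^{1/2},N^q\big)|s|+e^{\phi_j}. \tag{21}
$$

*Step 4. The fixed point.* For fixed $N$, the map $z\mapsto\mathcal R(\mathcal N(z)+F)|_J$ is continuous on $L^2(\mathbb T\times J)$. It is compact, since by (15) it sends bounded sets to bounded subsets of $H^1$. By (15), (20) and (21),
$$
\|e^{-\phi}\mathcal R(\mathcal N(z)+F)\|\le\tfrac12\|e^{-\phi}z\|+\sqrt S\,(1+RN^2).
$$
Schauder's theorem gives a fixed point. We extend it to $\bar J$ by $z=\mathcal R(\mathcal N(z)+F)$. Then $\zeta=e^{-\phi}z$ satisfies $\|\zeta\|\le CN^2$.

The entries of $B$ that occur in (16) are at most $N^{q+1}$ in absolute value. Together with (21), this gives $\|\zeta'\|\le CN^{q+3}$ on $J$. Hence $|\zeta_j|\le N^{q+4}$ for $j\in J$ and large $N$. The truncation is therefore inactive, and $z$ solves (12).

By (10) and (19), the control $v$ of $\bar y+z$ has norm at most $CN^3e^\Psi\le E_N(\theta)$. Moreover
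$$
|z(0)|_\infty=|z(S)|_\infty\le N^{q+4}e^{-N}.
$$
Apply the same control to the datum $\bar y(0)$. By (11), the resulting solution satisfies $|y(S)-\bar y(S)|_\infty\le CN^{q+4}e^{-N}\le1/N$. ∎

## 4 Proof of the main result

The argument has five steps.

1. The barrier turns a cheap control of the chain into a control of (4) on too long an interval. This proves (b).
2. The upper bounds are reduced to bounds along subsequences.
3. A control of (4) is transferred to the grid. This proves (a).
4. Proposition 2 corrects the trajectory at the outer agents. This proves (c).
5. The corollary is deduced.

*Step 1. The lower bound.* Choose $\ell>\ell(T)$ and $\varepsilon>0$ with $\theta+6\varepsilon<\frac12(1-\ell)$. Let $I$ be the closed interval of length $\ell$ centred at $\frac12$, and let $I_\varepsilon$ be its closed $\varepsilon$-neighbourhood. Some $u^0\in C(I)$ is not null controllable in time $T$. Extend it to $C_c(\mathbb R)$ and put $y^0_j=u^0(x_j)$.

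Suppose that no $\varepsilon_0$ has the property stated in (b). Then, along a sequence $N\to\infty$, there are controls with $\|v\|_{L^2}\le E_N(\theta)$ and $|y(T)|_2\to0$. By (11) and the Cauchy–Schwarz inequality,
$$
|y(\tau)|_\infty\le CNE_N(\theta)\le E_N(\theta+\varepsilon)\qquad(0\le\tau\le T). \tag{22}
$$

Fix $R\ge2+\|u^0\|_\infty$ with $g(R)\ge\frac32L_0$ and $\Sigma(R)\le\varepsilon$. Let $d(j)$ be the distance from $j$ to $\{i:x_i\in I_\varepsilon\}$, and put $w_j=Z_{d(j)}$, with $Z$ from Lemma 5. Then
$$
\nu Dw_j+G(w_j)\le\tfrac13f(w_j)+L_0w_j-f(w_j)\le0.
$$
So $w$ is a stationary supersolution, and likewise $-w$ is a subsolution.

For large $N$ we have $d(1),d(N)\ge(\theta+4\varepsilon)N$. Lemma 5 and (22) give $|y_1|\le w_1$ and $|y_N|\le w_N$ on $[0,T]$. By comparison on $2\le j\le N-1$, we get $|y_j|\le w_j$ for all $j$. In particular $|y_j|\le R$ at the nodes of $I_\varepsilon$.

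By Lemma 3(ii), a subsequence converges uniformly on $I\times[0,T]$ to a solution of (4) that joins $u^0$ to $0$. This contradicts the choice of $u^0$. Since $|y^0|_2\le\|u^0\|_\infty$, applying the result with a slightly larger $\theta$ also gives $K_N(T)\ge E_N(\theta)$. This proves (b).

*Step 2. Reduction of the upper bounds.* Choose $0<\ell<\ell(T^-)$. In case (a), take $\ell>1$. In case (c), take $\ell$ and a number $\theta'$ with $\frac12(1-\ell)<\theta'<\theta$. Next choose $\varepsilon\in(0,T/3)$ and lengths
$$
\ell<\ell_1<\ell_2<\ell(T-3\varepsilon).
$$
Let $I_1$ and $I_2$ be the closed intervals of lengths $\ell_1$ and $\ell_2$ centred at $\frac12$.

Let $\eta$ be given by Proposition 1 with $S=\varepsilon$. Data with $|y^0|_2\le\eta$ contribute a bounded amount to (3). For all other data, the denominator in (3) is at least $\eta$. It therefore suffices to prove the following claim.

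*Every sequence of data, with $N\to\infty$, has a subsequence that can be driven into the ball $|y|_2\le\eta$ by time $T-\varepsilon$, at cost $O(1)$ in case (a) and at cost at most $E_N(\theta')$ in case (c).*

Indeed, Proposition 1 then completes the control at bounded extra cost. A sequence of data violating (a) or (c) would contradict the claim.

*Step 3. Transfer of a continuous control.* By Lemma 3(i), along a subsequence the free solutions $Y$ converge to a solution of (4). Keep this limit on $I_2$ until time $\varepsilon$. By the choice of $\ell_2$, it can be continued on $I_2$ so as to vanish at time $T-2\varepsilon$. Extend it by zero afterwards, and call the result $u$.

Let $\hat y$ solve (9) at the nodes of $I_1$ for $\varepsilon\le\tau\le T-2\varepsilon$, with $\hat y(\varepsilon)=Y(\varepsilon)$ and with the values of $u$ at the two adjacent nodes. By Lemma 3(iii), $\hat y$ is uniformly bounded and $\hat y(T-2\varepsilon)\to0$ uniformly.

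In case (a), $[0,1]$ lies in the interior of $I_1$. The concatenation of $Y$ and $\hat y$ thus restricts to a trajectory of the chain, whose control vanishes before time $\varepsilon$. On $I_1$ it is uniformly bounded for $\tau\ge\varepsilon/2$. After a cutoff in time, Lemma 2 and (10) show that its cost is $O(1)$. This proves (a).

*Step 4. The outer agents.* In case (c), $I_1\subset(0,1)$. Define $\bar y_j$, $1\le j\le N$, on $[\varepsilon/2,T-\varepsilon]$ as follows.

- On $[\varepsilon/2,\varepsilon]$, let $\bar y=Y$.
- On $[\varepsilon,T-2\varepsilon]$, let $\bar y_j=\hat y_j$ if $x_j\in I_1$. For the other $j$, let $\bar y_j$ go affinely from $Y_j(\varepsilon)$ to $0$.
- On $[T-2\varepsilon,T-\varepsilon]$, let $\bar y$ evolve freely.

Put $\bar y_0=\bar y_1$ and $\bar y_{N+1}=\bar y_N$. Then $\bar y$ is uniformly bounded, and $|\bar y(T-\varepsilon)|_\infty\to0$ by (11). Its defect is $O(N^2)$. For large $N$, the defect vanishes unless $\varepsilon\le\tau\le T-2\varepsilon$ and $|x_j-\frac12|\ge\ell/2$.

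Use no control until time $\varepsilon/2$, and then apply Proposition 2 with exponent $\theta'$ and time margin $\varepsilon/2$. At cost at most $E_N(\theta')$, we obtain $|y(T-\varepsilon)|_\infty\to0$. This proves the claim, and Theorem 1. ∎

*Step 5. Proof of Corollary 1.* For a pure power, Lemma 1(iii) gives $\ell(T^-)=\ell(T)=\sqrt{T/T_p}$. Theorem 1 then yields boundedness for $T>T_p$ and formula (6). If the coefficient of $G$ is $a_N$, multiplying $y$ and $v$ by $(N^2a_N)^{1/(p-1)}$ restores (1) and leaves (3) unchanged.

Let $G(s)=-s\log^q(2+|s|)$. For $q>2$, the assertions follow from Lemma 1(i),(ii) and Theorem 1.

For $1<q\le2$ we use [LB, Theorem 1.1] and [CEM, Theorem 1.1]. They state that, for any $K\in\mathbb R$, the Dirichlet problem for $u_\tau-\Delta u+Ku\log^q(2+|u|)=\mathbb 1_\omega w$ on a smooth bounded domain can be driven from any bounded datum to zero in any positive time. The set $\omega$ is any nonempty open subset, and the control and the state are bounded. Rescale $x$, take a continuous compactly supported datum, and place $\omega$ outside the given interval. The solution is then continuous, so $\ell(T)=\infty$ for all $T$, and Theorem 1(a) applies. ∎

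## 5 Conclusions and perspectives

Among the dampings $-y\log^q(2+|y|)$ with $q>1$, the uniform cost bound of [RZ] extends to every time $T$ exactly when $q\le2$. For $q>2$, and for power damping, long chains can still be brought exactly to consensus in any time $N^2T$. For small $T$, however, the cost grows faster than exponentially. Its rate is determined by the fraction of the chain that the continuous equation cannot control.

Three questions are left open.

1. At $T=T_p$, Theorem 1 gives only $K_N(T_p)\le\exp(e^{o(N)})$. We do not know whether the cost is bounded there.
2. For general $G_0$, and in case (L), the bounds match at the continuity points of $\ell$ where $\ell<1$. We have not excluded jumps of $\ell$, or an interval of times on which $\ell=1$.
3. The upper bounds use the fact that each agent has a single outer neighbour. It is not clear what replaces the exponent $\frac12(1-\ell(T))$ on networks with cycles.

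## References

[AT] S. Aniţa, D. Tataru, Null controllability for the dissipative semilinear heat equation, *Appl. Math. Optim.* 46 (2002), 97–105.

[BKZ] U. Biccari, D. Ko, E. Zuazua, Dynamics and control for multi-agent networked systems: a finite difference approach, arXiv:1902.03598.

[BL] F. Boyer, J. Le Rousseau, Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 31 (2014), 1035–1078.

[CEM] S.-E. Chorfi, F. Et-tahri, L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

[CWWL] Y.-Z. Chen, L. Wang, W. Wang, Y.-C. Lai, The paradox of controlling complex networks: control inputs versus energy requirement, arXiv:1509.03196.

[FI] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

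[FV] A. Fernández-Bertolin, L. Vega, Uniqueness properties for discrete equations and Carleman estimates, *J. Funct. Anal.* 272 (2017), 4853–4869.

[FZ] E. Fernández-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000), 583–616.

[JLMP] Ph. Jaming, Yu. Lyubarskii, E. Malinnikova, K.-M. Perfekt, Uniqueness for discrete Schrödinger evolutions, *Rev. Mat. Iberoam.* 34 (2018), 949–966.

[K] J. B. Keller, On solutions of $\Delta u=f(u)$, *Comm. Pure Appl. Math.* 10 (1957), 503–510.

[LB] K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the 3/2 barrier, arXiv:2612.28706.

[LW] Q. Lü, Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

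[O] R. Osserman, On the inequality $\Delta u\ge f(u)$, *Pacific J. Math.* 7 (1957), 1641–1647.

[RZ] D. Ruiz-Balet, E. Zuazua, A parabolic approach to the control of opinion spreading, arXiv:1903.08465.

[TP] A. Teel, L. Praly, Tools for semiglobal stabilization by partial state and output feedback, *SIAM J. Control Optim.* 33 (1995), 1443–1488.
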